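# Single-Stage Reformulations of Two-Stage Robust Optimization Models with Coupled Recourse Blocks

Claude

*Autonomous unpublished manuscript*

Hashemi Doulabi, Jaillet, Pesant and Rousseau showed that a two-stage robust model with exponentially many scenarios reduces to a single-stage model when its recourse matrix is block-diagonal. We extend this theorem to bounded mixed-integer blocks coupled through discrete linking decisions, and we characterize the couplings for which it holds. As in their work, the local realizations of each block are listed in the input, and the reformulation must serve every uncertainty set with those realizations. We prove that a class of couplings admits exact reformulations of polynomial size if and only if lower bounds for its deterministic coupling problem have certificates of polynomial size. With nonnegative recourse costs, the analogous equivalence holds for every fixed approximation factor. This gives exact reformulations for totally unimodular couplings and for a fixed number of linking rows with polynomially bounded coefficients. For one row with arbitrary integer coefficients we obtain every factor above 1, whereas exactness would imply coNP ⊆ NP/poly. We also show that the original format, with one Benders cut per scenario, can require exponential size after a single linking row is added. Polynomially many cuts per scenario suffice for block-angular models with a fixed number of linking rows, bounded coefficients and listed right-hand sides. Finally, we replace the multiplicative iteration bound of the original Benders algorithm by an additive one.

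*Key words:* Integer programming, two-stage robust optimization, linking constraints, formulation size.

## 1. Introduction

In a two-stage robust model, some decisions are fixed in advance, an adversary selects a scenario, and the remaining decisions respond to it. When the response has integer components, duality does not remove the innermost problem. Even the evaluation of one first-stage solution is then a max-min integer program. It is therefore useful to know which models can be rewritten as a single-stage problem, that is, a min-max problem with a bilinear objective over two independent sets.

Hashemi Doulabi et al. (2021, Theorems 1 and 2) gave such a reformulation for block-diagonal recourse. Each block sees few local realizations, even if the number of scenarios is exponential. The decision maker can thus prepare a table with one response per block and local realization. This argument fails when the blocks compete for a resource, such as a pool of nurses or the capacity of a facility. The best response of one block then depends on what happens in the others.

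In this paper the blocks are arbitrary bounded mixed-integer programs. They interact through discrete linking decisions with listed values, which are subject to linking rows. The first-stage variables may be continuous or integer. The *coupling problem* is the deterministic problem of minimizing a separable cost over the linking decisions alone. Our contributions are as follows.

1. We construct an exact single-stage reformulation of polynomial size whenever lower bounds for the coupling problem have short certificates (Theorem 1). This includes every polynomially solvable coupling problem, however hard the blocks are. The solution encodes a second-stage policy.
2. The condition is necessary for reformulations that, like the original one, serve all uncertainty sets with the listed local realizations (Theorem 2). Both directions extend to approximate reformulations when recourse costs are nonnegative.
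3. For a table with $N$ entries, $O(N^2)$ additional binary variables suffice to encode an exact policy, apart from the digits of the linking right-hand side. This order is best possible (Theorem 3).
4. With one linking row, one Benders cut per scenario can force exponential size (Theorem 4). Polynomially many cuts per scenario restore polynomial size for block-angular models with a fixed number of linking rows, bounded coefficients and listed right-hand sides (Theorem 5).
5. The iteration bound of Hashemi Doulabi et al. (2021, Theorem 4) has the form $n(D+2)$, where $n$ counts scenario patterns and $D$ is an initial gap in units of the stopping margin. We prove the bound $2n+D+1$ (Theorem 6).

These results concern formulation size and iteration counts. We report no computational experiments.

Section 2 reviews earlier work. Section 3 presents the model, the reformulation and its converse. Section 4 studies Benders cuts, and Section 5 treats early stopping. Section 6 gives two applications, and Section 7 concludes. The proofs are in the electronic companion, which follows the references.

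## 2. Literature review

With continuous recourse, exact methods eliminate the second stage through duality or optimality conditions (Zeng and Zhao 2013). Leclère (2026) recently characterized when affine rules are exact for all right-hand sides of a linear recourse problem. These results rely on convexity of the second stage.

For integer recourse, Zhao and Zeng (2012) nest one column-and-constraint generation algorithm inside another. When only the objective is uncertain and the uncertainty set is convex, one can convexify the recourse set and apply a minimax theorem (Kämmerling and Kurtz 2020, Arslan and Detienne 2022, Bodur et al. 2024). Subramanyam (2022) and Lefebvre et al. (2024) move discrete uncertainty from the constraints into the objective, but the resulting problem still has three levels. No polynomial reduction to a single stage is expected in general. Bounded all-integer two-stage models are $\Sigma_3^p$-complete, while their static counterparts are $\Sigma_2^p$-complete (Poss et al. 2026; see also Goerigk et al. 2022, Grüne et al. 2026).

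The closest work is Hashemi Doulabi et al. (2021), which builds on Siddiq (2013). We keep their table of block responses and their indicator variables for local realizations. We are not aware of an earlier characterization of the couplings to which their reduction extends.

Several of our tools are borrowed. Lemma 2 replaces real costs by equivalent small integers, as in Muroga (1971) and Frank and Tardos (1987). Penalizing the Hamming distance between binary vectors is familiar from Laporte and Louveaux (1993) and Subramanyam (2022). Theorem 3 combines a convexity argument of the kind used by Lubin et al. (2022) with the classical count of threshold functions (Muroga 1971). Theorem 4 uses the nondeterministic rank argument for set disjointness (de Wolf 2003). Theorem 5 applies the Steinitz lemma as Eisenbrand et al. (2018) do. It describes a solution by a small subset of blocks, in the spirit of sample compression (Floyd and Warmuth 1995).

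## 3. Model and reformulation

A *MIP set* is a set defined by rational linear inequalities in bounded continuous variables and binary variables. Bounded integers are represented by their binary digits. We freely write products of a binary variable and a bounded linear expression, since these have exact linearizations with no new binary variables. We use the following notation.

- $\mathcal K=\{1,\dots,K\}$: the blocks.
- $\mathcal J=\{1,\dots,J\}$: the linking decisions.
- $\mathcal R_j$: the nonempty list of values, or *modes*, of decision $j$.
- $d_{ja}\in\mathbb Z^m$: the contribution of mode $a\in\mathcal R_j$ to the $m$ linking rows.
- $j(k)$: the linking decision seen by block $k$. Several blocks may see the same decision.
- $e_{ks}$, $s\in\mathcal S_k$: the distinct listed local realizations of $B_ku$.
- $\bar{\mathcal U}$: the integer vectors $u$ in a given box for which each $B_ku$, $k\in\mathcal K$, is listed.
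- $s_k(u)$: the index $s$ with $B_ku=e_{ks}$.
- $\mathcal N$: the triples $(k,s,a)$ with $s\in\mathcal S_k$ and $a\in\mathcal R_{j(k)}$. We put $N=|\mathcal N|$.

For a nonempty uncertainty set $\mathcal U\subseteq\bar{\mathcal U}$, we study

$$\text{(P1)}\qquad \min_{x\in\mathcal X}\Big(c_1^\top x+\max_{u\in\mathcal U}Q(x,u)\Big),\tag{1}$$

where $Q(x,u)$ is the minimum of $\sum_k c_{2k}^\top y_k$ over all $(r,y)$ satisfying

$$C_ky_k\le b_{k,r_{j(k)}}-A_kx-B_ku,\qquad y_k\in\mathcal Y_k\qquad(k\in\mathcal K),\tag{2}$$

$$\sum_{j\in\mathcal J}d_{jr_j}\le b_0-A_0x-B_0u,\qquad r_j\in\mathcal R_j\qquad(j\in\mathcal J).\tag{3}$$

Here $\mathcal X$ and $\mathcal Y_k$ are nonempty MIP sets, the data are rational, and $B_0$ is integer. Unlike Hashemi Doulabi et al. (2021), we require bounded variables. Their block-diagonal model is the case of a single mode and $m=0$.

We call (P1) *block-angular* if $J=K$ and $j(k)=k$. This covers the usual linking rows $\sum_kD_ky_k\le b_0-A_0x-B_0u$ whenever $D_ky_k$ ranges over a listed set of integer vectors. It suffices to add the equation $D_ky_k=d_{kr_k}$ to block $k$.

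Fix a rational factor $\rho=\rho_1/\rho_2\ge1$, with positive integers $\rho_1,\rho_2$. We assume $0\le c_{2k}^\top y\le\bar c_k$ on $\mathcal Y_k$. For $\rho=1$, nonnegativity can always be arranged by adding constants. If (2)–(3) is infeasible, we set $Q(x,u)=\Lambda$, where $\Lambda$ is an integer with

$$\Lambda>\rho\sum_k\bar c_k+\max_{x,x'\in\mathcal X}c_1^\top(x-x').$$

Thus a first-stage solution that is feasible in every scenario is preferred to any that is not. An *instance* consists of all these data except $\mathcal U$. Its size includes the lists $\mathcal S_k$ and $\mathcal R_j$.

**Definition 1.** A *$\rho$-reformulation* consists of a MIP set $\mathcal Z$ of vectors $z$ containing $x$, a MIP set $\mathcal W$ of vectors $\omega$ containing $u$, and a rational function $\phi(z,\omega)$ that is affine in each argument. The set $\mathcal Z$ projects onto $\mathcal X$, with slices $\mathcal Z(x)$, and the slices $\mathcal W(u)$ are nonempty for $u\in\bar{\mathcal U}$. With $\Phi(z,u)=\max_{\omega\in\mathcal W(u)}\phi(z,\omega)$, we require

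$$\max_{u\in\mathcal U}Q(x,u)\ \le\ \min_{z\in\mathcal Z(x)}\max_{u\in\mathcal U}\Phi(z,u)\ \le\ \rho\max_{u\in\mathcal U}Q(x,u)\tag{4}$$

for every $x\in\mathcal X$ and every nonempty $\mathcal U\subseteq\bar{\mathcal U}$. The reformulation is *exact* if $\rho=1$.

A reformulation yields the single-stage robust problem

$$\text{(P2)}\qquad\min_{z\in\mathcal Z}\Big(c_1^\top x+\max_{u\in\mathcal U,\ \omega\in\mathcal W(u)}\phi(z,\omega)\Big).\tag{5}$$

The description of $\mathcal U$ appears once, so the scenarios are never enumerated. In the exact case, (P1) and (P2) have the same optimal value and the same optimal first-stage solutions. If $\rho>1$ and $c_1^\top x\ge0$ on $\mathcal X$, then (P2) solves (P1) within factor $\rho$. The reformulation of Hashemi Doulabi et al. (2021) has this form, except that it excludes infeasible $x$ instead of charging $\Lambda$.

### 3.1. Reformulation

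The *coupling* of an instance is the family of vectors $d_{ja}$. Its coupling problem is

$$\operatorname{val}(h,p)=\min\Big\{\sum_jp_{jr_j}\ :\ \sum_jd_{jr_j}\le h,\ \ r_j\in\mathcal R_j\ (j\in\mathcal J)\Big\},\tag{6}$$

with value $+\infty$ if it is infeasible.

**Definition 2.** A MIP set *accepts* $(h,p,\tau)$ if this triple extends to a point of the set. The set is a *$(\rho,L)$-certificate* for the coupling if, for all integer $h$, $p\ge0$ and $\tau\ge0$ with entries below $2^L$ in absolute value, it accepts when $\operatorname{val}(h,p)\ge\tau$ and rejects when $\rho\operatorname{val}(h,p)<\tau$.

The decision maker first prepares a *table* $(x,y,\alpha,t,\xi)$:

$$x\in\mathcal X,\qquad \xi\in\mathbb Z^m,\qquad\xi\le b_0-A_0x,\qquad t_0=\Lambda,\tag{7}$$

$$y_{ksa}\in\mathcal Y_k,\quad\alpha_{ksa}\in\{0,1\},\quad\alpha_{ksa}\,(C_ky_{ksa}+A_kx+e_{ks}-b_{ka})\le0\qquad(k,s,a)\in\mathcal N,\tag{8}$$

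$$t_{ksa}=c_{2k}^\top y_{ksa}+\Lambda(1-\alpha_{ksa})\qquad(k,s,a)\in\mathcal N.\tag{9}$$

The vector $\xi$ is confined to a box containing $\lfloor b_0-A_0x\rfloor$ for all $x\in\mathcal X$. The variable $\alpha_{ksa}$ marks an entry as available.

An *option* for $(\xi,u)$ is a 0–1 vector $v$ indexed by $\{0\}\cup\mathcal N$, of one of two kinds. It is either the unit vector of coordinate $0$, which concedes infeasibility, or the incidence vector of $\{(k,s_k(u),r_{j(k)}):k\in\mathcal K\}$ for a mode vector $r$ with $\sum_jd_{jr_j}\le\xi-B_0u$.

**Lemma 1.** *(a) For every table, every $u\in\bar{\mathcal U}$ and every option $v$, we have $t^\top v\ge Q(x,u)$. If $t^\top v<\Lambda$, the table entries selected by $v$ form a feasible recourse of cost $t^\top v$.*

*(b) Every $x\in\mathcal X$ has a table with $\min_vt^\top v=Q(x,u)$ for all $u\in\bar{\mathcal U}$.*

The minimization over options remains. Even when it is a linear program, dualizing it does not give (P2), because the dual feasible region depends on the decision vector $t$. We instead let the decision maker announce integer *scores* $\sigma$, and we make the adversary select an option that is best for these scores. The next lemma shows that few digits suffice, although $t$ is continuous. Let $H=(2\rho_1K)^{N+1}$.

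**Lemma 2.** *For every $t\in\mathbb R_+^{N+1}$ there is $\sigma\in\{0,\dots,H\}^{N+1}$ such that, for all 0–1 vectors $v,v'$ with at most $K$ ones each, $\sigma^\top v\le\rho\,\sigma^\top v'$ implies $t^\top v\le\rho\,t^\top v'$.*

Let $\mathcal Z$ consist of all tables together with all $\sigma\in\{0,\dots,H\}^{N+1}$, and let $\zeta$ collect the binary digits of $(\sigma,\xi)$. No constraint ties $\sigma$ to $t$, since poor scores can only hurt the decision maker.

The adversary chooses a pair $(\sigma',\xi')$ from the same boxes, with digits $\zeta'$. It also chooses an integer $u$ in its box and binary vectors $w,\chi,v$. The set $\mathcal W$ is defined by

$$B_ku=\sum_se_{ks}w_{ks},\qquad\sum_sw_{ks}=1\qquad(k\in\mathcal K),\tag{10}$$

$$\sum_a\chi_{ja}=1-v_0\quad(j\in\mathcal J),\qquad v_{ksa}=w_{ks}\chi_{j(k),a}\quad((k,s,a)\in\mathcal N),\tag{11}$$

$$h=\xi'-B_0u,\qquad\sum_{j,a}d_{ja}\chi_{ja}\le(1-v_0)h,\tag{12}$$

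$$p_{ja}=\sum_{k:\,j(k)=j}\ \sum_s\sigma'_{ksa}w_{ks}\qquad(j\in\mathcal J,\ a\in\mathcal R_j),\tag{13}$$

$$\tau=\sigma'^\top v,\qquad\tau\le\sigma'_0,\qquad\text{the certificate accepts }(h,p,\tau).\tag{14}$$

Constraints (10)–(12) say that $v$ is an option for $(\xi',u)$. We take $L$ large enough to hold every possible $h,p,\tau$. A value polynomial in the sizes of the instance and of $\rho$ suffices. The objective is

$$\phi(z,\omega)=t^\top v-(K+1)\Lambda\sum_i\big(\zeta_i+\zeta'_i-2\zeta_i\zeta'_i\big).\tag{15}$$

**Theorem 1.** *Given a $(\rho,L)$-certificate for the coupling, model (7)–(15) can be written down in time polynomial in the sizes of the instance, of $\rho$ and of the certificate. It has the following properties.*

*(a) $\Phi(z,u)\ge Q(x,u)$ for all $z\in\mathcal Z(x)$ and $u\in\bar{\mathcal U}$.*

*(b) Every $x\in\mathcal X$ has a single $z\in\mathcal Z(x)$ with $\Phi(z,u)\le\rho\,Q(x,u)$ for all $u\in\bar{\mathcal U}$.*

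*(c) If $\Phi(z,u)<\Lambda$, any option of least score $\sigma^\top v$ selects from the table a feasible recourse of cost at most $\Phi(z,u)$.*

*In particular, (7)–(15) is a $\rho$-reformulation.*

With a single mode, no linking rows and all entries required to be available, no choice among options is needed. The scores can then be dropped, and (15) becomes the objective $\sum_{k,s}c_{2k}^\top y_{ks}w_{ks}$ of Hashemi Doulabi et al. (2021).

### 3.2. Limits of the reformulation

The hypothesis of Theorem 1 cannot be weakened.

**Theorem 2.** *Fix a rational $\rho\ge1$ and a class of couplings. The following statements are equivalent.*

*(a) All instances whose coupling is in the class have $\rho$-reformulations of size polynomial in the size of the instance.*

*(b) All couplings in the class have, for every $L$, $(\rho,L)$-certificates of size polynomial in $L$ and the size of the coupling.*

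**Corollary 1.** *(a) If (6) is solvable in polynomial time on a class of couplings, exact reformulations for that class can be constructed in polynomial time.*

*(b) If $m=1$ and $n$ is a positive integer, a $(1+1/n)$-reformulation can be constructed in time polynomial in $n$ and the size of the instance.*

*(c) Unless coNP ⊆ NP/poly, the class of all couplings with $m=1$ does not admit exact reformulations of polynomial size. Under the same assumption, the class with $m=2$ does not admit $\rho$-reformulations of polynomial size for any fixed $\rho$.*

Part (a) applies in each of the following cases.

- The linking rows and the equations $\sum_a\chi_{ja}=1$ together have a totally unimodular matrix. Then (6) is a linear program.
- The number $m$ is fixed and the $d_{ja}$ are polynomially bounded. Then (6) is solved by dynamic programming over resource use.
- The graph that joins two linking decisions when they share a row has bounded treewidth. Then (6) is solved by dynamic programming over a tree decomposition.
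- The linking decisions select edges of a graph subject to upper bounds on the degrees. Then (6) is a weighted matching problem, although the matching polytope has no polynomial extended formulation (Rothvoss 2017).

The block-diagonal reformulation needs no binary variables on the decision maker's side beyond those of $x$ and the block copies. With coupling, the required number is quadratic in the worst case.

**Theorem 3.** *(a) For $\rho=1$, the model of Theorem 1 can be modified, keeping its properties, so that $\mathcal Z$ has $O(N^2)$ binary variables besides those of $x$, $\xi$ and the $y_{ksa}$.*

*(b) For every $n\ge1$ there is an instance with $m=0$, one linking decision with two modes, continuous $x$ and $y$, and $N=4n+2$, for which $\mathcal Z$ has at least $n(n-1)/2$ binary variables in every exact reformulation.*

## 4. Solution methods

A Benders algorithm for (P2) minimizes $\theta$ over $z\in\mathcal Z$ subject to a growing set of cuts

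$$\theta\ge c_1^\top x+\phi(z,\omega).\tag{16}$$

Its subproblem is the inner maximization in (5). This is a single mixed-integer program whenever $\mathcal U$ is a MIP set. The *cuts of scenario $u$* are the distinct inequalities (16) with $\omega\in\mathcal W(u)$.

In the block-diagonal reformulation each scenario has one cut. In Theorem 1 a scenario has exponentially many, and each is informative only for its own score vector. We first show that one cut per scenario is too much to ask.

**Theorem 4.** *For every $K$ there is a block-angular instance with $K$ blocks, $N=4K$, and the single linking row $\sum_kr_k\ge1$ on binary modes, with the following property. For every $\rho\ge1$, any $\rho$-reformulation with one cut per scenario has $\dim z\ge2^K-1$.*

For instances of this kind, polynomially many cuts are enough.

**Theorem 5.** *Fix integers $m\ge0$ and $\Delta\ge1$. Consider block-angular instances with $\|d_{ka}\|_\infty\le\Delta$ in which the values $e_{0s}$, $s\in\mathcal S_0$, of $B_0u$ are also listed, with $\bar{\mathcal U}$ restricted accordingly. One can construct in polynomial time an exact reformulation with polynomially many cuts per scenario. These cuts depend on $u$ only through its pattern $(s_0(u),s_1(u),\dots,s_K(u))$.*

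The proof shows that a bounded number of blocks determine a threshold rule from which every other block can read off its optimal mode. Each cut corresponds to a guess of these blocks. The degrees of the polynomials depend on $m$ and $\Delta$ and are large.

## 5. Stopping conditions

Consider an exact reformulation with finitely many cuts per scenario. The following algorithm uses the stopping conditions of Hashemi Doulabi et al. (2021) with margin $\varepsilon>0$. For their reformulation, it is their Benders algorithm run until the gap closes.

**Algorithm 1.** Choose any $z^0\in\mathcal Z$. Set $\theta^0=LB=-\infty$ and $UB=+\infty$. For $i=1,2,\dots$:

1. Run the subproblem at $z^{i-1}$. Stop it at optimality, or at any incumbent of value at least $\theta^{i-1}+\varepsilon$. Let $u^i$ be the scenario returned and $\psi_i$ the incumbent value, including the first-stage cost.
2. Lower $UB$ to the subproblem's upper bound if that is smaller. Terminate if $UB=LB$.
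3. Add all cuts of $u^i$ to the master problem.
4. Run the master problem with $LB\le\theta\le UB$. Stop it at optimality, or at any incumbent of value at most $\psi_i-\varepsilon$. Let $(z^i,\theta^i)$ be the incumbent, and raise $LB$ to the master's lower bound.

We use the following notation.

- $n$: the number of distinct families of cuts among the scenarios of $\mathcal U$.
- $Opt$: the optimal value of (P1).
- $O$: the value $\psi_i$ in the first iteration whose family of cuts has already been added, or $Opt$ if there is no such iteration.

For the block-diagonal reformulation and for Theorem 5, $n$ is at most the number of patterns.

**Theorem 6.** *Algorithm 1 terminates after at most $2n+\lfloor(O-Opt)/\varepsilon\rfloor+1$ iterations.*

The earlier bound multiplies the number of patterns by $\lfloor(O-Opt)/\varepsilon\rfloor+2$. Theorem 6 shows that the gap is paid for only once in the whole run.

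## 6. Applications

We add a shared resource to each application of Hashemi Doulabi et al. (2021). In both cases the recourse matrix is no longer block-diagonal.

### 6.1. Nurse planning with a shared pool

Suppose that second-stage nurses come from a pool with a limited number of nurse-days over the horizon, and that uncovered work is paid as overtime. Each day $d$ is a block. Its local realization is the number of patients in the wards, and its mode is the number $r_d\in\{0,\dots,M_d\}$ of nurses drawn from the pool. The pool gives one linking row, and $N=\sum_d|\mathcal S_d|(M_d+1)$. Corollary 1(a) gives an exact single-stage model of polynomial size. Theorem 5 also applies if the $M_d$ are bounded by a constant.

### 6.2. Supply chain with facility capacities

Suppose that first-layer facility $f$ can serve at most $n_fx_f$ customers. Each customer $i$ is a block, and its mode is the first-layer facility that serves it. The coupling problem is a transportation problem. By integrality and duality, an exact certificate is

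$$\lambda\ge0,\qquad\mu_i-\lambda_f\le p_{if}\ \text{ for all }i,f,\qquad\sum_i\mu_i-\sum_fh_f\lambda_f\ge\tau.$$

If this system is solvable, it has a solution of polynomial encoding length, so the multipliers can be bounded. The products $h_f\lambda_f$ are then linearized through the digits of $h$. Theorem 1 gives an exact single-stage model of polynomial size for any number of facilities.

## 7. Conclusion

For bounded blocks with listed local realizations and modes, polynomial single-stage reformulations in the sense of Definition 1 exist exactly when lower bounds for the coupling problem have short certificates. Block-diagonal recourse is the case in which there is nothing to certify. Our models contain large coefficients, and their practical value remains to be tested. It also remains open which couplings beyond those of Theorem 5 allow polynomial size together with polynomially many cuts per scenario.

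# Electronic Companion

We use three standard facts. The bracket $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

**Fact 1** (Cook 1971). If a function on bit strings is computable in polynomial time, then for each input length one can construct, in time polynomial in that length, a linear system in binary variables whose solutions project onto the graph of the function. One writes the computation as a Boolean circuit and each gate as linear inequalities.

**Fact 2** (Schrijver 1986, Theorem 10.2). The vertices of a rational polyhedron have encoding length polynomial in the dimension and in the largest encoding length of a defining inequality, regardless of the number of inequalities.

**Fact 3** (Grinberg and Sevast'yanov 1980). Vectors in $\mathbb R^m$ that sum to zero and have maximum norm at most $R$ can be ordered so that all partial sums have maximum norm at most $mR$.

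## EC.1. Proof of Lemma 1

(a) We have $t\ge0$ and $Q\le\Lambda$. If $v$ concedes or selects an entry with $\alpha=0$, then $t^\top v\ge\Lambda\ge Q(x,u)$. Otherwise the selected entries satisfy (2) by (8), and the mode vector satisfies (3) by (7). They form a feasible recourse whose cost is $t^\top v$ by (9). Both claims follow.

(b) Put $\xi=\lfloor b_0-A_0x\rfloor$. For each triple, consider

$$\min\{c_{2k}^\top y: y\in\mathcal Y_k,\ C_ky\le b_{ka}-A_kx-e_{ks}\}.$$

If this problem is feasible, let $y_{ksa}$ be optimal and set $\alpha_{ksa}=1$. Otherwise take any $y_{ksa}\in\mathcal Y_k$ and set $\alpha_{ksa}=0$.

Since $B_0u$ and the $d_{ja}$ are integer, (3) is equivalent to $\sum_jd_{jr_j}\le\xi-B_0u$. If the recourse problem is feasible, the mode vector of an optimal recourse therefore gives an option of cost $Q(x,u)$. If it is infeasible, conceding costs $\Lambda=Q(x,u)$. By (a), no option is cheaper. □

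## EC.2. Proof of Lemma 2

Let $P$ be the polyhedron of all $\sigma\ge0$ satisfying

$$(\rho_2v-\rho_1v')^\top\sigma\ge1$$

for every pair $v,v'$ as in the lemma with $t^\top v>\rho\,t^\top v'$. Every point of $P$ has the required implication, by contraposition.

There are finitely many pairs, so a large multiple of $t$ lies in $P$. Since $P$ lies in the nonnegative orthant, it has a vertex $G^{-1}\beta$. Here $G$ is a nonsingular matrix formed by $N+1$ constraint rows, and $\beta\in\{0,1\}^{N+1}$. Put

$$\sigma=|\det G|\;G^{-1}\beta.\tag{EC.1}$$

This vector lies in $P$ because $|\det G|\ge1$. By Cramer's rule, each entry is, up to sign, the determinant of an integer matrix. Each row of that matrix has at most $2K+1$ nonzero entries, all of absolute value at most $\rho_1$. Hadamard's inequality bounds the determinant by $(\rho_1\sqrt{2K+1})^{N+1}\le H$. □

## EC.3. Proof of Theorem 1

Each score has $O(N\log(2\rho_1K))$ digits. The model contains $N$ block copies, one copy of the certificate, and polynomially many further variables and constraints with coefficients of polynomial length. This proves the claim about construction time.

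By (13), an option $v$ with mode vector $r$ has score $\sigma'^\top v=\sum_jp_{jr_j}$. Hence the least score of an option for $(\xi',u)$ is

$$\min\{\sigma'_0,\ \operatorname{val}(h,p)\}.\tag{EC.2}$$

The sum in (15) is the number of positions in which $\zeta$ and $\zeta'$ differ.

*Proof of (a) and (c).* Fix $z\in\mathcal Z(x)$ and $u\in\bar{\mathcal U}$. Let the adversary take $\zeta'=\zeta$ and any option $v$ of least score. Then $\tau$ equals (EC.2), so $\tau\le\sigma'_0$ and $\tau\le\operatorname{val}(h,p)$. The certificate accepts, and we obtain a point of $\mathcal W(u)$ with objective value $t^\top v$. Thus $\Phi(z,u)\ge t^\top v$, and Lemma 1(a) gives both claims.

*Proof of (b).* Take the table of Lemma 1(b), and take the scores that Lemma 2 provides for its vector $t$. Fix $u\in\bar{\mathcal U}$ and $\omega\in\mathcal W(u)$.

If $\zeta'\ne\zeta$, then

$$\phi(z,\omega)\le\sum_k\bar c_k+K\Lambda-(K+1)\Lambda\le0\le\rho\,Q(x,u).$$

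If $\zeta'=\zeta$, then (14) gives $\tau\le\sigma_0$ and $\tau\le\rho\operatorname{val}(h,p)$. By (EC.2), $\sigma^\top v\le\rho\,\sigma^\top v'$ for every option $v'$. Choose $v'$ with $t^\top v'=Q(x,u)$. Lemma 2 yields $\phi(z,\omega)=t^\top v\le\rho\,Q(x,u)$.

Parts (a) and (b) give the two inequalities in (4). □

## EC.4. Proof of Theorem 2

Theorem 1 shows that (b) implies (a). For the converse, fix a coupling in the class and an integer $L$. Put $T=2^L(\rho_1J+\rho_2)$, and let $L'$ be the least integer with $2^{L'}>2^LT$.

*Step 1: an instance whose scenarios are the inputs of (6).* Let $\mathcal X=\{0\}$. A scenario consists of an integer vector $h$ with $\|h\|_\infty<2^L$ and of bits $u_{jai}$ for $0\le i<L'$. The right-hand side of (3) is $h$.

For each $(j,a,i)$, create a block that sees decision $j$. It has one variable $y\in[0,1]$, cost $2^iy$, and the constraint

$$y\ge u_{jai}-1+[r_j=a].$$

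Each block has two local realizations. Choose an admissible $\Lambda\ge T$ of polynomial length. The instance has size polynomial in $L$ and the size of the coupling. With $p'_{ja}=\sum_i2^iu_{jai}$, its recourse value $Q(u)$ is $\operatorname{val}(h,p')$ if this is finite, and $\Lambda$ otherwise.

*Step 2: normalizing the threshold.* Map a triple $(h,p,\tau)$ in the range of Definition 2 to the scenario $u$ with the same $h$ and with $p'_{ja}=\lceil Tp_{ja}/\tau\rceil$. If $\tau=0$, use $p'_{ja}=T$ instead. This map is computable in polynomial time.

If $\operatorname{val}(h,p)\ge\tau$, then $Q(u)\ge T$. If $\rho\operatorname{val}(h,p)<\tau$, integrality gives $\rho\operatorname{val}(h,p)\le\tau-1/\rho_2$. Since $0<\tau<2^L$, it follows that

$$\rho\,Q(u)\le\frac T\tau\,\rho\operatorname{val}(h,p)+\rho J\le T-\frac{T}{\rho_2\tau}+\rho J\le T-1.$$

Let $\mathcal U=\{u\in\bar{\mathcal U}:\rho\,Q(u)\le T-1\}$. If $\mathcal U$ is empty, no triple needs to be rejected and the certificate is trivial. Assume it is nonempty.

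*Step 3: a short solution of the reformulation.* Take a $\rho$-reformulation of polynomial size. By (4), some $z\in\mathcal Z$ satisfies

$$\phi(z,\omega)\le T-1\qquad\text{for all }u\in\mathcal U,\ \omega\in\mathcal W(u).\tag{EC.3}$$

Fixing $u$ and the binary variables of $\omega$ leaves a polytope, and it suffices to impose (EC.3) at its vertices. By Fact 2 these vertices have polynomial encoding length.

Now fix the binary variables of $z$. The constraints of $\mathcal Z$ and these finitely many inequalities define a nonempty polytope, and each inequality has polynomial encoding length. By Fact 2 again, (EC.3) has a solution $z^*\in\mathcal Z$ of polynomial encoding length.

*Step 4: the certificate.* Compute $u$ from $(h,p,\tau)$ by the system of Fact 1, and require

$$\omega\in\mathcal W(u),\qquad\phi(z^*,\omega)\ge T.$$

Since $z^*$ is constant, this is a MIP set of polynomial size.

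If $\operatorname{val}(h,p)\ge\tau$, then (4) applied to the singleton $\{u\}$ gives $\Phi(z^*,u)\ge Q(u)\ge T$, so the triple is accepted. If $\rho\operatorname{val}(h,p)<\tau$, then $u\in\mathcal U$, and (EC.3) shows that the triple is rejected. □

## EC.5. Proof of Corollary 1

Suppose that a polynomial algorithm returns a value $A(h,p)$ with $\operatorname{val}\le A\le\rho\operatorname{val}$. By Fact 1, the test $A(h,p)\ge\tau$ gives a certificate that can be constructed in polynomial time. With Theorem 1 this proves (a).

For (b), we use the usual scaling scheme for knapsack problems. For each value $P$ among the entries of $p$, discard the modes that cost more than $P$. Round the remaining costs to $\lfloor nJp_{ja}/P\rfloor$, or to zero if $P=0$. For each attainable rounded total, which is at most $nJ^2$, dynamic programming finds a mode vector of least resource use. Return the least true cost of a feasible vector found, or $+\infty$ if there is none.

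When $P$ is the largest cost used by an optimal solution, the vector stored for that solution's rounded total is feasible. Its true cost is at most $\operatorname{val}+P/n\le(1+1/n)\operatorname{val}$.

For (c), we use exact cover by 3-sets, which is NP-complete (Garey and Johnson 1979). Let the ground set be $\{1,\dots,3n\}$. Create a linking decision with modes "in" and "out" for *every* 3-subset $E$, so that $J=\binom{3n}3$. Put

$$d_E=\sum_{i\in E}(J+1)^i,\qquad h^*=\sum_{i=1}^{3n}(J+1)^i.$$

No carries occur in base $J+1$. Hence a collection of 3-sets has total weight $h^*$ exactly when it partitions the ground set. Let $\mathcal F$ be the input family.

For $m=1$, mode "in" uses $d_E$, mode "out" uses 0, and $h=h^*$. Charge $d_E$ for leaving out a set $E\in\mathcal F$, and nothing otherwise. Then $\mathcal F$ has no exact cover if and only if

$$\operatorname{val}(h,p)\ge\max\Big\{0,\ \sum_{E\in\mathcal F}d_E-h^*+1\Big\}.$$

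For $m=2$, mode "in" uses $(d_E,-d_E)$, mode "out" uses 0, and $h=(h^*,-h^*)$. Charge 1 for taking a set outside $\mathcal F$. Then $\operatorname{val}=0$ if $\mathcal F$ has an exact cover, and $\operatorname{val}\ge1$ otherwise. With $\tau=1$, a certificate for any $\rho$ separates these cases.

In both constructions the coupling and a sufficient polynomial $L$ depend only on $n$. Acceptance by a given MIP set is an NP condition. Polynomial certificates, used as advice, would thus place a coNP-complete problem in NP/poly. Theorem 2 completes the proof. □

## EC.6. Proof of Theorem 3

(a) For $\rho=1$, take $\rho_1=\rho_2=1$. The matrix $G$ in (EC.1) then has entries in $\{0,\pm1\}$. Let the decision maker announce $(G,\beta)$ instead of $\sigma$, using $2(N+1)^2+(N+1)$ bits.

Define the scores of an announcement by (EC.1) if it encodes a nonsingular $G$ and the result lies in $\{0,\dots,H\}^{N+1}$. Otherwise define them to be zero. Let $\zeta$ consist of the announced bits and the digits of $\xi$. The adversary computes $\sigma'$ from $\zeta'$ inside $\mathcal W$, using Fact 1.

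Every announcement yields a valid score vector, and the vector of Lemma 2 can be announced. Hence the proof of Theorem 1 applies unchanged. The only other additional binary variables of $\mathcal Z$ are the $N$ variables $\alpha_{ksa}$.

(b) Let $\mathcal X=[-1,1]^{n+1}$, and let $\bar{\mathcal U}$ consist of the vectors with $u_0=1$ and $u_1,\dots,u_n\in\{0,1\}$. There is one linking decision $r\in\{-1,1\}$. Block $k=0,\dots,n$ minimizes $y_k\in[0,2]$ subject to

$$y_k\ge1-u_k,\qquad y_k\ge1+ax_k-2(1-u_k)-2[r\ne a]\quad(a=\pm1).$$

Its optimal value is $1+rx_ku_k$. Thus $N=4n+2$ and

$$Q(x,u)=n+1-|x^\top u|.$$

Let $T_n$ count the zero-free sign vectors $(\operatorname{sign}x^\top u)_{u\in\bar{\mathcal U}}$. The bounds on $x$ do not affect this count, by scaling. Each such sign vector for $n-1$ is realized on an open set. It is therefore realized by a point at which the $2^{n-1}$ values $x^\top u$ are distinct. Varying $x_n$ then produces $2^{n-1}+1$ different zero-free extensions. Hence $T_n\ge2^{n-1}T_{n-1}$, and so $T_n\ge2^{n(n-1)/2}$.

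Take an exact reformulation and put $\Psi(z)=\max_{u\in\bar{\mathcal U}}\Phi(z,u)$, which is convex in $z$. For each zero-free sign vector, choose an $x$ realizing it. By (4), there is $z\in\mathcal Z(x)$ with $\Psi(z)<n+1$.

Suppose that two of these points $z$ have the same binary part. Then the segment between them lies in $\mathcal Z$, and $\Psi<n+1$ along it. Their sign vectors differ, so some point of the segment has $x^\top u=0$ for some $u$. At that point (4) gives $\Psi\ge n+1$, a contradiction. Thus $\mathcal Z$ has at least $T_n$ different binary parts. □

## EC.7. Proof of Theorem 4

Let $\mathcal X=\bar{\mathcal U}=\{0,1\}^K$. Block $k$ minimizes $y_k\in[0,1]$ subject to $y_k\ge r_k-x_k$ and $y_k\ge r_k-u_k$. With the linking row $\sum_kr_k\ge1$, we have $Q(x,u)=[x^\top u=0]$.

With one cut per scenario, $\Phi(z,u)=\phi(z,\omega_u)$ for a fixed $\omega_u$. For $x\ne0$, let $z_x$ attain the minimum in (4) for $\mathcal U=\{u:x^\top u\ge1\}$. Let $z_0\in\mathcal Z(0)$ be arbitrary. By (4) for this set and for singletons, $\phi(z_x,\omega_u)$ is zero if $x^\top u\ge1$ and is at least 1 otherwise.

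Consider the matrix with entries $\phi(z_x,\omega_{\mathbf 1-x'})$ for $x,x'\in\{0,1\}^K$. An entry is nonzero exactly when $x\le x'$. After ordering by the number of ones, the matrix is triangular with nonzero diagonal, so its rank is $2^K$. Since $\phi$ is affine in $z$, its rank is at most $\dim z+1$. □

## EC.8. Proof of Theorem 5

Put $g=(4m\Delta+1)^m$, $\mathcal D=\{-2\Delta,\dots,2\Delta\}^m$ and $\kappa=g|\mathcal D|$. These depend only on $m$ and $\Delta$.

The decision maker chooses a table and scores $\sigma$ as in Section 3.1, with $\rho=1$. Number the triples $\nu=1,\dots,N$ and define the *weights*

$$\tilde\sigma_\nu=2^N\sigma_\nu+2^{\nu-1}.$$

Fix $u\in\bar{\mathcal U}$, and write $s_k=s_k(u)$ and $h=\xi-B_0u$. Call a mode vector $r$ *allowed* if $\sum_kd_{kr_k}\le h$. Its weight is $\sum_k\tilde\sigma_{ks_kr_k}$. Distinct mode vectors have distinct weights modulo $2^N$. If an allowed vector exists, let $r^*$ be the unique lightest one. It also has least score among the allowed vectors, because the perturbations sum to less than $2^N$.

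*Step 1: short exchanges.* We claim that every allowed $r\ne r^*$ can be changed in at most $g$ blocks to a lighter allowed vector.

List the vectors $d_{kr^*_k}-d_{kr_k}$ for the blocks with $r_k\ne r_k^*$, and let $\delta^*$ be their sum. For each row $i$, append $|\delta^*_i|$ copies of the $i$th unit vector multiplied by $-\operatorname{sign}\delta^*_i$. The list now sums to zero.

By Fact 3, any zero-sum sublist can be ordered so that its partial sums take at most $g$ values. If it has more than $g$ members, two partial sums coincide, and it splits into two nonempty zero-sum lists. Thus the whole list can be partitioned into zero-sum parts with at most $g$ members each.

In each part, the block vectors sum to a vector lying coordinatewise between $0$ and $\delta^*$. Switching the blocks of that part from $r$ to $r^*$ therefore gives an allowed vector. The weight changes of the parts have a negative sum, so one of them is negative. This proves the claim.

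*Step 2: labels.* For $\delta\in\mathcal D$, define the cheapest switch of type $\delta$ by

$$\gamma_\delta(k,s,a)=\min\{\tilde\sigma_{ksb}-\tilde\sigma_{ksa}\ :\ b\ne a,\ d_{kb}-d_{ka}=\delta\},$$

where $\min\emptyset=+\infty$.

A *label* is a tuple $\ell=(s^\ell,\eta,q,F)$. Here $s^\ell\in\mathcal S_0$, $\eta\in\{-K\Delta,\dots,K\Delta\}^m$, $q\in\{0,\dots,K\}$, and $F$ is a set of at most $\kappa$ triples from distinct blocks. There are at most $|\mathcal S_0|(2K\Delta+1)^m(K+1)(N+1)^\kappa$ labels.

Let $\bar\gamma_\delta$ be the $g$th smallest value of $\gamma_\delta$ on $F$, counted with multiplicity, or $+\infty$ if $|F|<g$. The label defines a partial rule $\pi_\ell(k,s)$.

- If block $k$ occurs in $F$, then $\pi_\ell(k,s)=a$ when $(k,s,a)\in F$.
- If block $k$ does not occur in $F$, then $\pi_\ell(k,s)=a$ when $a$ is the only mode passing the test $\gamma_\delta(k,s,a)\ge\bar\gamma_\delta$ for all $\delta\in\mathcal D$.
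- In all other cases $\pi_\ell(k,s)$ is undefined.

The label is *stable* if $\eta\le\xi-e_{0s^\ell}$ and no reassignment of the modes in $F$ lowers their total weight while changing their resource use by a vector $\delta'$ with $\eta+\delta'\le\xi-e_{0s^\ell}$. Neither the rule nor stability depends on $u$.

The label *fits* $u$ if all of the following hold:

- it is stable and $s^\ell=s_0(u)$;
- $r_k=\pi_\ell(k,s_k)$ is defined for every $k$, and $\sum_kd_{kr_k}=\eta$;
- exactly $q$ of the entries $(k,s_k,r_k)$ have $\alpha=0$.

*Step 3: a fitting label produces $r^*$.* Its mode vector $r$ is allowed, and all triples of $F$ have the form $(k,s_k,r_k)$. Suppose that $r\ne r^*$. By Step 1, there are a set $I$ of at most $g$ blocks and types $\delta_k\in\mathcal D$ with

$$\eta+\sum_{k\in I}\delta_k\le h,\qquad\sum_{k\in I}\gamma_{\delta_k}(k,s_k,r_k)<0.\tag{EC.4}$$

If some $k\in I$ does not occur in $F$, then $\bar\gamma_{\delta_k}\le\gamma_{\delta_k}(k,s_k,r_k)<\infty$. Hence $F$ contains $g$ blocks whose value of $\gamma_{\delta_k}$ is no larger than that of $k$. At most $g-1$ of them belong to $I$. Replace $k$ by one that does not, and give it the same type. This preserves (EC.4).

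After at most $g$ replacements, all blocks of $I$ occur in $F$. This contradicts stability.

*Step 4: if $r^*$ exists, some label fits.* For each $\delta\in\mathcal D$, take $\min\{g,K\}$ of the triples $(k,s_k,r_k^*)$ with the smallest values of $\gamma_\delta$. Let $F$ be the union of these sets, and read $s^\ell$, $\eta$ and $q$ from $u$ and $r^*$. The label is stable because $r^*$ is lightest. Its rule returns $r_k^*$ on the blocks of $F$.

Let $k$ be a block outside $F$. Then $K>g$, and $\bar\gamma_\delta$ is the $g$th smallest value over all $K$ triples. Thus $r_k^*$ passes the test.

Suppose that another mode $b$ also passes. Put $\delta=d_{kr_k^*}-d_{kb}$ and $c=\tilde\sigma_{ks_kr_k^*}-\tilde\sigma_{ks_kb}$. Then

$$\bar\gamma_\delta\le\gamma_\delta(k,s_k,b)\le c.$$

So some block of $F$ has a switch of type $\delta$ that changes the weight by at most $c$. Perform this switch, and also switch block $k$ to $b$. The latter has type $-\delta$ and changes the weight by $-c$. We obtain a different allowed vector that is no heavier than $r^*$, a contradiction. Hence $\pi_\ell(k,s_k)=r_k^*$, and the label fits.

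*Step 5: the cuts.* Let $w$ satisfy (10) for $k=0,1,\dots,K$. Write $\pi$ for $\pi_\ell(k,s)$, and let $\sum'$ range over the pairs $(k,s)$, $k\in\mathcal K$, where it is defined. Put

$$\begin{aligned}P_\ell(w)={}&[\ell\text{ is not stable}]+(1-w_{0s^\ell})+\Big(K-{\sum}'w_{ks}\Big)\\&+\Big\|{\sum}'d_{k\pi}w_{ks}-\eta\Big\|_2^2+\Big({\sum}'(1-\alpha_{ks\pi})w_{ks}-q\Big)^2.\end{aligned}$$

This is a nonnegative integer, and it vanishes exactly when $\ell$ fits $u$. Define

$$f_\ell(w)=V_\ell(w)-\Lambda P_\ell(w),\qquad V_\ell(w)=\begin{cases}{\sum}'c_{2k}^\top y_{ks\pi}\,w_{ks}&\text{if }q=0,\\ \Lambda&\text{if }q>0.\end{cases}$$

Add one special label whose function is

$$\Lambda\sum_{s\in\mathcal S_0}\Big[\text{no }r\text{ satisfies }\sum_kd_{kr_k}\le\xi-e_{0s}\Big]\,w_{0s}.$$

Since $0\le V_\ell\le\Lambda$, ordinary labels that do not fit have $f_\ell\le0$. By Steps 3 and 4, the maximum over all labels is $\Lambda$ if no allowed vector exists or if $r^*$ selects an unavailable entry. Otherwise it is the cost of the entries selected by $r^*$. By Lemma 1(a), the maximum is always at least $Q(x,u)$.

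Now take the table of Lemma 1(b) and the scores of Lemma 2. Then $r^*$ has least $t$-cost among the allowed vectors. If the recourse problem is feasible, this cost is $Q(x,u)<\Lambda$, so all selected entries are available and the maximum is $Q(x,u)$. If it is infeasible, the maximum is $\Lambda=Q(x,u)$.

*Step 6: the formulation.* For fixed $m$ and $\Delta$, the following are computable in polynomial time from the bits of $(\sigma,\xi,\alpha)$: the indicators $[\pi_\ell(k,s)=a]$, the coefficients of the quadratic polynomials $P_\ell$, and the coefficients of the special function. Stability is tested by enumerating at most $N^\kappa$ reassignments, and the special function is computed by dynamic programming.

By Fact 1, we can add all these quantities as variables of $\mathcal Z$. We also add the products $[\pi_\ell(k,s)=a]\,c_{2k}^\top y_{ksa}$. Every $f_\ell$ is now a polynomial of degree at most two in $w$ whose coefficients are affine in $z$.

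Let $\omega$ consist of $u$, $w$, binary variables $\lambda_\ell$ with $\sum_\ell\lambda_\ell=1$, and the products of each $\lambda_\ell$ with the monomials of degree at most two in $w$. Then $\phi=\sum_\ell\lambda_\ell f_\ell(w)$ is affine in $z$ and in $\omega$, and $\Phi(z,u)=\max_\ell f_\ell(w)$. By Step 5 the reformulation is exact. Each scenario has at most one cut per label, and these cuts depend only on $w$. □

## EC.9. Proof of Theorem 6

Throughout the algorithm, $LB\le Opt\le UB$. The master problem is always feasible, since an optimal solution of (P2) with $\theta=Opt$ satisfies its constraints.

Call iteration $i$ a *repeat* if the family of cuts of $u^i$ has already been added, and *new* otherwise. The first iteration is new. There are at most $n$ new iterations, and hence at most $n$ repeats that immediately follow a new iteration.

If $i$ is a repeat, then $(z^{i-1},\theta^{i-1})$ satisfies all cuts of $u^i$, so $\psi_i\le\theta^{i-1}$. The subproblem therefore did not stop early. It follows that $\psi_i\ge Opt$, and that $UB\le\psi_i$ from then on. For any later repeat $i'$, the constraint $\theta\le UB$ gives $\psi_{i'}\le\theta^{i'-1}\le\psi_i$. Thus the values at the repeats form a nonincreasing sequence in $[Opt,O]$ over the whole run.

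Suppose that $i$ and $i+1$ are both repeats. There are two cases.

*Case 1.* The master problem of iteration $i$ stopped early. Then $\psi_{i+1}\le\theta^i\le\psi_i-\varepsilon$. By monotonicity, this happens at most $\lfloor(O-Opt)/\varepsilon\rfloor$ times in total.

*Case 2.* It was solved to optimality. Then, after the next subproblem, $UB\le\psi_{i+1}\le\theta^i=LB$, and the algorithm terminates. This happens at most once.

Adding the four counts gives at most $2n+\lfloor(O-Opt)/\varepsilon\rfloor+1$ iterations. □
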